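\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Rg}{R_{\mathrm{grp}}}
\allowdisplaybreaks

\begin{document}

\title{Quasi-Group Codes Are Asymptotically Optimal for the Symmetric Doubly Dirty MAC over $\ZZ_{p^r}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noiseless doubly dirty multiple-access channel (MAC) over $\ZZ_{p^r}$, with independent uniform states, is studied. We give a single-letter sum rate that is achieved by quasi-group codes and is within half a bit of capacity for all cost constraints. When both users have the same cost constraint, we prove converses that match it in two senses. First, the rate is within $2/\sqrt{\log_2 p}$ bits of the sum capacity, uniformly in $r$ and in the cost. Second, for $p=2$ and every $r$, it gives the exact capacity region if a second receiver, which observes the difference of the two signals, must also decode. It follows that for every prime $p$, the worst-case gap between the sum capacity and the single-user bound is exactly half a bit. The main tool is a dimension-free entropy power inequality that holds in every abelian group. We also show that the quaternary example of Heidari, Shirani and Pradhan has sum capacity between $0.511$ and $0.75$, so the sum rate $1$ reported for it is not achievable.
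\end{abstract}

\section{Introduction}
A transmitter that knows the interference in advance can often remove its effect at no cost in rate. This follows from the work of Gel'fand and Pinsker \cite{GP} and Costa \cite{Costa}. The situation is less clear when two transmitters each know only a part of the interference. The basic model is the \textit{doubly dirty} MAC
\begin{align}\label{eq:channel}
Y=X_1+S_1+X_2+S_2,
\end{align}
in which the states are independent and uniform, encoder $i$ knows $S_i$, and the inputs are subject to cost constraints. The sum rate is at most $\min_i\max H(X_i)$. We call this the \textit{single-user bound}.

Philosof and Zamir \cite{PZ} attained this bound over $\ZZ_2$ with linear codes, and showed that the random binning region of \cite{Jafar} falls short. Over the ring $\ZZ_{p^r}$, Padakandla and Pradhan \cite{PP} used group codes. These pay a penalty for each subgroup, and can lose the entire rate. Heidari, Shirani and Pradhan \cite{HSP,HSP2} then applied \textit{quasi-group codes} (QGCs), which are only partly closed under addition. All of these results for $r\ge2$ are inner bounds. They leave open whether the penalty belongs to the channel or to the codes, and whether partial closure is ever optimal. We know of no earlier converse for \eqref{eq:channel} over $\ZZ_{p^r}$ below the single-user bound.

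In this work we define a single-letter quantity $F(\gamma)$, for which $F(0)$ is the single-user bound. We show that QGCs with Gaussian-like index sets achieve $F(1/2)\geq F(0)-1/2$. When the users share a cost constraint, we prove that no code exceeds $F(\gamma_p)$, where $\gamma_p>0$ and $\gamma_p\to1/2$ as $p\to\infty$. For such channels, this determines the sum capacity up to an additive error that vanishes as $p$ grows, uniformly in $r$ and the cost. It also shows, for every $p$, that the single-user bound is achievable only when group codes achieve it. For $p=2$ and a shared constraint, $F(1/2)$ is exactly the sum capacity when a second receiver observes $(X_1+S_1)-(X_2+S_2)$. Over $\ZZ_4$ we solve this two-receiver problem for arbitrary pairs of costs. For a fixed ring and one receiver, our bounds do not meet in general.

The converse needs a lower bound on the entropy of a sum in $\ZZ_{p^r}^n$ with a gain that is linear in $n$. Tao's discrete entropy power inequality \cite{Tao}, and its recent counterparts \cite{GGK,Wang}, give a gain of half a bit in total, in torsion-free or prime cyclic groups. Bounds that depend only on the entropies of the summands \cite{JA} give no gain at the entropy of a subgroup. Our inequality (Theorem \ref{thm:epi}) measures the gain by the entropy modulo $q$. Its closest predecessors are the bound of Green, Manners and Tao \cite{GMT} on entropy modulo $2$, and the bounds on sums of dilates of Bukh \cite{Bukh} and of Gowers, Green, Manners and Tao \cite{GGMT2}. The latter imply our inequality up to a constant factor. The capacity results require the sharp leading constant, which we obtain here. Sumset inequalities were recently used for converses in distributed linear computation by Sun \cite{Sun}.

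Section II sets up the problem, and Section III develops the codes. Section IV states and proves the main results. Section V treats two examples, one of which corrects a claim in \cite{HSP}. Section VI concludes. The entropy power inequality is proved in Appendix \ref{app:epi}.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
Logarithms are to base $2$, $p$ is a prime, and $x^+=\max\{x,0\}$. For $a$ in $\ZZ$ or $\ZZ_{p^r}$, we write $[a]_t\in\{0,\dots,p^t-1\}$ for $a$ modulo $p^t$. Thus $[a]_t$ consists of the $t$ lowest base-$p$ digits of $a$. The same notation applies to vectors coordinatewise. We write $(a,b]=\{a+1,\dots,b\}$. All random variables have finite support. A random variable $Z$ in an abelian group is \textit{symmetric} if $Z$ and $-Z$ have the same law.

\subsection{Model}
All variables in \eqref{eq:channel} take values in $\ZZ_{p^r}$. The state sequences $\mathbf S_1,\mathbf S_2$ are independent and uniform on $\ZZ_{p^r}^n$. The messages $M_1,M_2$ are uniform, and independent of each other and of the states. Encoder $i$ maps $(M_i,\mathbf S_i)$ to $\mathbf X_i\in \ZZ_{p^r}^n$. We put $\mathbf V_i=\mathbf X_i+\mathbf S_i$.

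User $i$ has a cost function $c_i:\ZZ_{p^r}\to[0,\infty)$ and a budget $\tau_i\ge\min c_i$. Let $\mathcal P_i$ be the set of laws of $X$ with $\EE\, c_i(X)\le\tau_i$. The channel is \textit{symmetric} if $c_1=c_2$ and $\tau_1=\tau_2$.

\begin{definition}\label{def:ach}
A pair $(R_1,R_2)$ of nonnegative rates is achievable if, for every $\epsilon>0$, some code has rates at least $R_i-\epsilon$, expected costs per letter at most $\tau_i+\epsilon$, and average error probability at most $\epsilon$. The largest achievable sum rate is denoted by $C$.

In the sum--difference channel there are two receivers. They observe $\mathbf V_1+\mathbf V_2$ and $\mathbf V_1-\mathbf V_2$ respectively, and each must decode both messages. Its largest achievable sum rate is denoted by $C^{\pm}$.
\end{definition}

The sum--difference channel is the compound channel in which the transmitters do not know the relative sign of their signals. Clearly $C^\pm\le C$.

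\subsection{Entropy Inequalities for Sums}
For independent $U,V$ in an abelian group we have $H(U+V)\ge\max\{H(U),H(V)\}$. Hence
\begin{align*}
d(U,V)\triangleq H(U+V)-\tfrac12H(U)-\tfrac12H(V)\ \ge 0 .
\end{align*}
We use the following two known inequalities.

\begin{proposition}[\cite{Ruzsa,Tao}]
For independent $U,V,W$ in an abelian group,
\begin{align}
H(U-V)&\le H(U+W)+H(W+V)-H(W),\label{eq:triangle}\\
H(U-V)&\le 3H(U+V)-H(U)-H(V).\label{eq:sumdiff}
\end{align}
\end{proposition}

\section{Quasi Group Codes with Vector Indices}
A QGC \cite{HSP,HSP2} is a translate of a set $\{\mathbf w\mathbf G:\mathbf w\in\mathcal W\}$, where $\mathbf G$ is a matrix over $\ZZ_{p^r}$ and the index set $\mathcal W$ need not be a group. In \cite{HSP}, $\mathcal W$ is a product of typical sets of scalar random variables. We allow these variables to be vectors.

\begin{definition}
The profile of a pair of independent random vectors $W_1,W_2\in\ZZ_{p^r}^k$ is the vector with entries
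\begin{align*}
h_{i,t}=H([W_i]_t)\quad (i=1,2,\ 1\le t\le r),\qquad s_+=H(W_1+W_2),\qquad s_-=H(W_1-W_2).
\end{align*}
Let $\mathcal K$ be the closed convex cone generated by the profiles of all pairs, for all $k$.
\end{definition}

Profiles add when independent pairs are concatenated. Therefore the positive multiples of profiles are dense in $\mathcal K$.

The next lemma is a vector form of \cite[Theorem 1]{HSP} for the channel \eqref{eq:channel}. We include a proof, which also covers two receivers. The encoder is a finite version of the lattice strategies of \cite{ESZ}.

\begin{lem}\label{lem:coding}
Suppose that a vector in $\mathcal K$ and inputs $X_i$ with laws in $\mathcal P_i$ satisfy
\begin{align}\label{eq:cover}
h_{i,t}+H([X_i]_t)\ge t\log p,\qquad i=1,2,\quad 1\le t\le r .
\end{align}
Then all pairs with $R_1+R_2\le r\log p-s_+$ are achievable. All pairs with $R_1+R_2\le r\log p-\max\{s_+,s_-\}$ are achievable on the sum--difference channel.
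\end{lem}

\begin{proof}
Add a small multiple of the profile of two uniform variables, and then approximate. This lets us assume that \eqref{eq:cover} is strict, and that the vector is $\rho>0$ times the profile of a pair $W_1,W_2\in\ZZ_{p^r}^k$.

\textbf{Codebook Construction:}
Let $l=\lceil\rho n\rceil$. Let $\mathbf w_i$ be uniform on a type class in $(\ZZ_{p^r}^k)^l$, and let $\mathbf x_i$ be uniform on a type class in $\ZZ_{p^r}^n$. The types are chosen to converge to the laws of $W_i$ and $X_i$. Let $\mathbf G$ be a uniform $kl\times n$ matrix. All of these are independent, and primes denote independent copies.

If $t\le r$ is the largest integer with $[\mathbf w_i]_t=[\mathbf w_i']_t$, then $(\mathbf w_i-\mathbf w_i')\mathbf G$ is uniform on $p^t\ZZ_{p^r}^n$. Hence
\begin{align*}
p^{rn}\,P\{\mathbf w_i\mathbf G-\mathbf x_i=\mathbf w'_i\mathbf G-\mathbf x'_i\}
\le 1+\sum_{t=1}^r p^{tn}\,P\{[\mathbf w_i]_t=[\mathbf w_i']_t\}\,P\{[\mathbf x_i]_t=[\mathbf x_i']_t\}.
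\end{align*}
Both $[\mathbf w_i]_t$ and $[\mathbf x_i]_t$ are uniform on type classes. So the $t$th term is $2^{-n(h_{i,t}+H([X_i]_t)-t\log p)+o(n)}$, which tends to zero. Thus the $\chi^2$-divergence between the law of $\mathbf w_i\mathbf G-\mathbf x_i$ given $\mathbf G$ and the uniform law has mean $o(1)$. Fix $\mathbf G$ so that, for both $i$, this law is within $o(1)$ of uniform in total variation.

We can then couple $(\mathbf w_i,\mathbf x_i)$ with a uniform $\mathbf S$ so that $\mathbf S=\mathbf w_i\mathbf G-\mathbf x_i$ with probability $1-o(1)$. Let $Q_i$ be the random map defined by the conditional law of $\mathbf w_i\mathbf G$ given $\mathbf S$. Then $Q_i(\mathbf S)$ has the law of $\mathbf w_i\mathbf G$. Moreover, $Q_i(\mathbf S)-\mathbf S$ has expected cost at most $\tau_i+o(1)$ per letter.

\textbf{Encoding:}
To convey $\mathbf u_i\in\ZZ_{p^r}^n$, encoder $i$ transmits $Q_i(\mathbf S_i-\mathbf u_i)-(\mathbf S_i-\mathbf u_i)$. The law of this input does not depend on $\mathbf u_i$. The outputs are $\mathbf u_1\pm\mathbf u_2+\mathbf N_\pm$. Here $\mathbf N_\pm$ is independent of $(\mathbf u_1,\mathbf u_2)$ and has the law of $(\mathbf w_1\pm\mathbf w_2)\mathbf G$. By subadditivity,
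$$H(\mathbf N_\pm)\le H(\mathbf w_1\pm\mathbf w_2)\le ns_\pm+o(n).$$

\textbf{Decoding and Error Analysis:}
Use this additive channel many times, with one user always conveying $\mathbf 0$. With uniform inputs, the other user achieves $nr\log p-H(\mathbf N_+)$ bits per block. With two receivers, the compound channel theorem \cite{BBT} gives the smaller of the two mutual informations $nr\log p-H(\mathbf N_\pm)$. The block costs are i.i.d.\ and bounded, so their averages concentrate. We may therefore fix the encoders' private randomness while keeping both the error probability and the excess costs small. Time sharing between the users completes the proof.
\end{proof}

The next lemma supplies the index variables. Filling any interval of digits costs at most half a bit beyond its entropy, whatever the length of the interval. There is no extra cost if the interval ends at the top digit.

\begin{lem}\label{lem:shape}
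For $0\le a<b\le r$, the cone $\mathcal K$ contains a vector with
\begin{align*}
h_{i,t}\ge(\min\{t,b\}-a)^+\log p\quad\text{for all } i,t,\qquad\quad s_\pm\le(b-a)\log p+\tfrac12\,\mathbf 1\{b<r\}.
\end{align*}
\end{lem}
\begin{proof}
See Appendix \ref{app:shape}.
\end{proof}

\section{Main Results}
\subsection{Capacity Theorems}
\begin{definition}\label{def:F}
For $\gamma\ge0$, let
\begin{align}\label{eq:F}
F(\gamma)\triangleq\max\Big\{\log p\sum_{t=1}^r y_t-\gamma\sum_{t=1}^{r-1}(y_{t+1}-y_t)^+\Big\},
\end{align}
where the maximum is over $X_1,X_2$ with laws in $\mathcal P_1,\mathcal P_2$ and over $y\in[0,1]^r$ such that
\begin{align}\label{eq:feas}
(y_1+\dots+y_t)\log p\le H([X_i]_t),\qquad i=1,2,\quad 1\le t\le r.
\end{align}
\end{definition}

This is a finite-dimensional concave program. One may think of $y_t$ as the fraction of the $t$th digit that carries data. Each increase of this fraction from one digit to the next is charged $\gamma$ bits per unit. For comparison, let
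\begin{align*}
\Rg\triangleq\min_{i}\ \max_{\mathcal P_i}\ \min_{1\le t\le r}\ \frac rt\,H([X_i]_t).
\end{align*}
This is the group-code rate (cf.\ \cite{PP}). It is what Lemma \ref{lem:coding} gives when $W_1,W_2$ are uniform on $\ZZ_{p^r}$.

\begin{lem}\label{lem:F}
We have $F(0)=\min_i\max_{\mathcal P_i}H(X_i)$, and $F(\gamma)\geq \Rg$ for all $\gamma$. For $0\le\gamma\le\frac12$,
\begin{align}\label{eq:gap}
F(\gamma)\le F(\tfrac12)+\tfrac12-\gamma .
\end{align}
If $F(\gamma)=F(0)$ for some $\gamma>0$, then $\Rg=F(0)$.
\end{lem}
\begin{proof}
Let $H^*=\min_i\max_{\mathcal P_i}H(X_i)$. The case $t=r$ of \eqref{eq:feas} gives $F(0)\le H^*$. Take entropy-maximizing inputs, and take $y=(0,\dots,0,f,1,\dots,1)$ with sum $H^*/\log p$. This is feasible, since $H([X_i]_t)\ge(H^*-(r-t)\log p)^+$. Hence $F(\gamma)\ge H^*-\gamma$, and $F(0)=H^*$. As a maximum of affine functions, $F$ is convex. So $F(\gamma)\le(1-2\gamma)F(0)+2\gamma F(\frac12)$, which gives \eqref{eq:gap}.

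The best constant vector $y$ has value $\Rg$. If $F(\gamma)=F(0)$ with $\gamma>0$, then a maximizer for $F(\gamma)$ pays no penalty, so it is nonincreasing. Replacing its entries by their mean preserves both feasibility and the value.
\end{proof}

For an integer $q\ge2$, define
\begin{align*}
\gamma_q\triangleq\frac{\log q}{2\log q+8\sqrt{\log q}+18},\qquad\text{so that}\qquad 0<\frac12-\gamma_q\le\frac{2}{\sqrt{\log q}} .
\end{align*}
If $m$ divides $r$, split the $r$ digits into consecutive blocks of length $m$. A cost function is \textit{$m$-invariant} if it is unchanged by permuting the digits within any block. Every cost function is $1$-invariant.

\begin{theorem}\label{thm:main}
Consider the doubly dirty MAC over $\ZZ_{p^r}$.

(a) For arbitrary cost constraints, all pairs with $R_1+R_2\le F(\frac12)$ are achievable using QGCs, and
$$F(\tfrac12)\le C^\pm\le C\le F(0)\le F(\tfrac12)+\tfrac12 .$$

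(b) Suppose that the channel is symmetric with an $m$-invariant cost, and let $q=p^m$. Then
$$F(\tfrac12)\le C\le F(\gamma_q)\le F(\tfrac12)+\frac{2}{\sqrt{\log q}} .$$
In particular, this holds with $q=p$ for every symmetric channel.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $p=2$.

(a) For every $r$ and every symmetric channel, the capacity region of the sum--difference channel is $\{R_1+R_2\le F(\frac12)\}$. With one receiver, $C\le F(\frac14)\le F(\frac12)+\frac14$.

(b) For $r=2$ and arbitrary cost constraints, the capacity region of the sum--difference channel is $\{R_1+R_2\le C^\pm\}$, where
\begin{align}\label{eq:Z4}
C^\pm=\max_{\mathcal P_1,\mathcal P_2}\ \min\Big\{b_1,\ b_2,\ \frac{\min\{a_1,a_2\}+\min\{a_1+b_2,\ a_2+b_1\}}2\Big\},
\end{align}
with $a_i=H([X_i]_1)$ and $b_i=H(X_i)$.
\end{theorem}

\begin{corollary}\label{cor}
(a) A symmetric channel has $C=F(0)$ if and only if $\Rg=F(0)$.

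(b) For each prime $p$, the supremum of $F(0)-C$ over all $r$ and all cost constraints equals $\frac12$.
\end{corollary}
\begin{proof}
Part (a) follows from $\Rg\le C\le F(\gamma_p)\le F(0)$ and Lemma \ref{lem:F}. Part (b) follows from Theorem \ref{thm:main}(a) and from Example \ref{ex:sub} below, with $m\to\infty$.
\end{proof}

\subsection{A Dimension-Free Entropy Power Inequality}
Let $\mathcal A$ be an abelian group, let $q\ge2$ be an integer, and let $\pi:\mathcal A\to\mathcal A/q\mathcal A$ be the quotient map. Define
\begin{align*}
\chi_q(U)\triangleq H(\pi U)+H(qU)-H(U),\qquad \chi_q(U,V)\triangleq\tfrac12\chi_q(U)+\tfrac12\chi_q(V).
\end{align*}
In $\ZZ_{q^\ell}^n$, the quantity $\chi_q(U)$ is the entropy of the lowest base-$q$ digit vector of $U$, minus the entropy of the highest digit vector given the others. In $\ZZ^n$ it is the entropy of $U$ modulo $q$. The ratio $\chi_q/\log q$ plays the role of the dimension in Shannon's inequality.

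\begin{theorem}\label{thm:epi}
For every abelian group, every integer $q\ge2$, and all independent finitely supported $U,V$,
\begin{align*}
H(U+V)\ \ge\ \frac{H(U)+H(V)}2+\gamma_q\,\frac{\chi_q(U,V)}{\log q}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:epi}.
\end{proof}

For example, if $U,V\in\ZZ^n$ are uniform modulo $q$, the gain is at least $\gamma_q n$. For $q=2$, the coefficient $\frac12$ itself is available after averaging over a sign.

\begin{lem}\label{lem:pm}
Let $q=2$. For independent $U,V$ in any abelian group,
\begin{align}\label{eq:pm}
H(U+V)+H(U-V)\ge H(2U)+H(V)+\max\{H(\pi U),H(\pi V)\}.
\end{align}
Consequently, $d(U,V)+d(U,-V)\ge\chi_2(U,V)$ and $d(U,V)\ge\frac14\chi_2(U,V)$.
\end{lem}
\begin{proof}
The variable $\pi(U+V)=\pi(U-V)$ is a function of each of $U+V$ and $U-V$. By submodularity,
$$H(U+V)+H(U-V)\ge H(U+V,\,U-V)+H(\pi U+\pi V).$$
The first term on the right equals $H(2U)+H(U+V\mid 2U)$, which is at least $H(2U)+H(V)$. The second is at least the maximum in \eqref{eq:pm}. Averaging \eqref{eq:pm} with the version in which $U$ and $V$ are exchanged gives the first consequence. The second follows because \eqref{eq:sumdiff} says that $d(U,-V)\le3d(U,V)$.
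\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:two}(a)}
\textbf{Achievability:}
Let $(X_1,X_2,y)$ attain $F(\frac12)$, and put $x_t=1-y_t$. For $\lambda\in(0,1)$, split $\{t:x_t>\lambda\}$ into maximal intervals, and add the vectors that Lemma \ref{lem:shape} assigns to them. Integrating over $\lambda$ gives a vector in $\mathcal K$. The set of $\lambda$ for which an interval ends at a given $t<r$ has measure $(x_t-x_{t+1})^+$. Hence this vector satisfies
\begin{align*}
h_{i,t}\ge(x_1+\dots+x_t)\log p,\qquad s_\pm\le\log p\sum_{t=1}^r x_t+\frac12\sum_{t=1}^{r-1}(x_t-x_{t+1})^+=r\log p-F(\tfrac12).
\end{align*}
Now \eqref{eq:feas} implies \eqref{eq:cover}, and Lemma \ref{lem:coding} applies to both channels.

\textbf{Reduction of the Converse:}
Take a code as in Definition \ref{def:ach}. Let $\bar X_i$ be the input of user $i$ at a uniformly chosen time, so that $\EE\, c_i(\bar X_i)\le\tau_i+\epsilon$. By Fano's inequality,
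\begin{align}\label{eq:fano}
R_1+R_2\le r\log p-\tfrac1nH(\mathbf V_1+\mathbf V_2\mid M_1M_2)+\delta,
\end{align}
where $\delta\to0$ as $\epsilon\to0$. On the sum--difference channel, the same bound also holds with $\mathbf V_1-\mathbf V_2$. Since $[\mathbf S_i]_t$ is a function of $[\mathbf V_i]_t$ and $[\mathbf X_i]_t$,
\begin{align}\label{eq:need}
H([\mathbf V_i]_t\mid M_i)\ge nt\log p-H([\mathbf X_i]_t)\ge n\big(t\log p-H([\bar X_i]_t)\big).
\end{align}
The pairs $(M_1,\mathbf V_1)$ and $(M_2,\mathbf V_2)$ are independent. In particular, $H(\mathbf V_1+\mathbf V_2\mid M_1M_2)\ge H(\mathbf V_i\mid M_i)$. Taking $t=r$ in \eqref{eq:need}, we get $R_1+R_2\le H(\bar X_i)+\delta$. Hence $C\le F(0)$. With \eqref{eq:gap}, this proves Theorem \ref{thm:main}(a).

\textbf{Decomposition into Digits:}
Let $q=p^m$, $L=\log q$ and $\ell=r/m$. For $1\le j\le \ell$, define
\begin{align*}
\sigma_j=\frac12\sum_{i=1}^2H\big([\mathbf V_i]_{jm}\ \big|\ [\mathbf V_i]_{(j-1)m},M_i\big)\in[0,nL].
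\end{align*}
We claim that
\begin{align}\label{eq:digits}
H(\mathbf V_1+\mathbf V_2\mid M_1M_2)\ge\sum_{j=1}^\ell\sigma_j+\frac{\gamma_q}{L}\sum_{j=1}^{\ell-1}(\sigma_j-\sigma_{j+1})^+ .
\end{align}
Partition $(0,\ell]$ into maximal intervals $(a,b]$ on which $\sigma_j$ is nonincreasing. For one such interval, write
$$[\mathbf V_i]_{bm}=[\mathbf V_i]_{am}+q^aU_i,\qquad U_i\in\ZZ_{q^{b-a}}^n,\qquad T_i=(M_i,[\mathbf V_i]_{am}).$$
Given $(T_1,T_2)$, the vectors $U_1,U_2$ are independent, and $[\mathbf V_1+\mathbf V_2]_{bm}$ is a one-to-one function of $U_1+U_2$. Averaged over the conditioning, $\frac12H(U_1)+\frac12H(U_2)$ equals $\sigma_{a+1}+\dots+\sigma_b$, and $\chi_q(U_1,U_2)$ equals $\sigma_{a+1}-\sigma_b$. Theorem \ref{thm:epi} gives
\begin{align*}
H\big([\mathbf V_1+\mathbf V_2]_{bm}\ \big|\ [\mathbf V_1+\mathbf V_2]_{am},M_1M_2\big)\ge H(U_1+U_2\mid T_1T_2)\ge\sum_{j=a+1}^b\sigma_j+\frac{\gamma_q}L(\sigma_{a+1}-\sigma_b).
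\end{align*}
Summing over the intervals proves \eqref{eq:digits}.

\textbf{Single-Letterization:}
Put $z_j=1-\sigma_j/(nL)\in[0,1]$. By \eqref{eq:fano} and \eqref{eq:digits},
\begin{align}\label{eq:z}
R_1+R_2\le L\sum_{j=1}^{\ell}z_j-\gamma_q\sum_{j=1}^{\ell-1}(z_{j+1}-z_j)^++\delta .
\end{align}
Form $X$ by choosing $\bar X_1$ or $\bar X_2$ with equal probability, and then applying independent uniform permutations to the digits of each block. By symmetry and $m$-invariance, $\EE\, c_1(X)\le\tau_1+\epsilon$. A fixed permutation of this kind does not change the entropy of the lowest $jm$ digits. So \eqref{eq:need} and the concavity of entropy give
\begin{align}\label{eq:ends}
L(z_1+\dots+z_j)\le H([X]_{jm}),\qquad 1\le j\le\ell .
\end{align}
Let $y\in[0,1]^r$ repeat each $z_j$ exactly $m$ times. The digits of $X$ in a block are exchangeable given the lower blocks. Hence $t\mapsto H([X]_t)$ is concave for $(j-1)m\le t\le jm$, while the partial sums of $y$ are affine there. Thus \eqref{eq:ends} implies \eqref{eq:feas} with $X_1$ and $X_2$ both distributed as $X$.

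The right side of \eqref{eq:z} is $\delta$ plus the objective of \eqref{eq:F} at $y$, with $\gamma=\gamma_q$. Let $\epsilon\to0$ along a subsequence on which $y$ and the law of $X$ converge. This gives $C\le F(\gamma_q)$. With \eqref{eq:gap}, Theorem \ref{thm:main}(b) follows.

\textbf{The Case $p=2$:}
Repeat the argument with $m=1$, using Lemma \ref{lem:pm} in place of Theorem \ref{thm:epi}. Then \eqref{eq:digits} holds with $\frac14$ in place of $\gamma_q$. It holds with $\frac12$ if its left side is replaced by the mean of the two entropies $H(\mathbf V_1\pm\mathbf V_2\mid M_1M_2)$. Hence $C\le F(\frac14)$ and $C^\pm\le F(\frac12)$. This proves Theorem \ref{thm:two}(a). Part (b) is proved in Appendix \ref{app:Z4}. \hfill$\square$

\section{Two Examples}
In the first example, the group-code rate is zero, while QGCs are optimal or nearly so.

\begin{example}\label{ex:sub}
Let $q=p^m$ and $r=2m$. Restrict both inputs to the multiples of $q$ in $\ZZ_{q^2}$. That is, take $c_i(x)=\mathbf 1\{[x]_m\ne0\}$ and $\tau_i=0$.
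\end{example}

This cost is $m$-invariant. We have $\Rg=0$, and the single-user bound is $\log q$. Constraint \eqref{eq:feas} forces $y_1=\dots=y_m=0$. So for $\gamma\le\frac12$, the objective in \eqref{eq:F} is at most $(\log q-\gamma)\max_ty_t$. Taking the remaining $y_t$ equal to $1$ shows that $F(\gamma)=\log q-\gamma$. Therefore
$$\log q-\tfrac12\ \le\ C\ \le\ \log q-\gamma_q ,$$
and $C=\log q-\frac12+o(1)$ as $q\to\infty$. When $p=2$, we have $C^\pm=m-\frac12$ exactly, for every $m\ge1$.

\begin{example}[{\cite[Example 1]{HSP}}]\label{ex:HSP}
Over $\ZZ_4$, let $c_1$ be the indicator of $\{1,3\}$, let $c_2$ be the indicator of $\{2,3\}$, and let $\tau_1=\tau_2=0$. Thus $X_1\in\{0,2\}$ and $X_2\in\{0,1\}$.
\end{example}

\begin{proposition}\label{prop:HSP}
In Example \ref{ex:HSP}, $C^\pm=\frac12$ and $0.511<C\le\frac34$.
\end{proposition}
\begin{proof}
Uniform inputs maximize \eqref{eq:Z4}. They give $a_1=0$ and $a_2=b_1=b_2=1$, so $C^\pm=\frac12$.

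For the upper bound on $C$, condition all entropies on the messages. Combining \eqref{eq:pm} with \eqref{eq:sumdiff} gives
$$4H(\mathbf V_1+\mathbf V_2)\ge2H([\mathbf V_1]_1)+H(\mathbf V_1)+2H(\mathbf V_2).$$
By \eqref{eq:need}, each entropy on the right is at least $n(1-o(1))$ as $\epsilon\to0$. Now \eqref{eq:fano} gives $C\le2-\frac54$.

For the lower bound, let $W_1,W_2\in\{0,1\}\subset\ZZ_4$ have means $\frac13$ and $\frac1{12}$. Their sum has law $(22,13,1,0)/36$. To five decimals,
$$H(W_1)=0.91830,\qquad H(W_2)=0.41382,\qquad H(W_1+W_2)=1.10845 .$$
Put $\rho=1/(2H(W_1)-H(W_2))$ and $\omega=1-\rho H(W_1)>0$. Take $\rho$ times the profile of this pair, plus $\omega$ times the profile of two uniform variables on $\ZZ_4$. The result has $h_{1,1}=h_{2,2}=1$ and $h_{1,2}\ge1$, so it satisfies \eqref{eq:cover} with uniform inputs. Lemma \ref{lem:coding} gives
\[
C\ge2-\rho H(W_1+W_2)-2\omega=\frac{2H(W_1)-H(W_1+W_2)}{2H(W_1)-H(W_2)}>0.511 .\qedhere
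\]
\end{proof}

\begin{remark}
Lemma 4 of \cite{HSP} states that the sum rate $1$ is achievable in this example. By Proposition \ref{prop:HSP}, no code achieves it. The slip is in the evaluation of \cite[Theorem 1]{HSP}: for the test channels used there, that theorem gives $2-\frac32=\frac12$. This is still larger than the bound $0.32$ given in \cite{HSP} for random binning.
\end{remark}

\section{Conclusion}
We studied the doubly dirty MAC over $\ZZ_{p^r}$ and found that its worst-case loss from the single-user bound is exactly half a bit. For symmetric channels, QGCs achieve the sum capacity up to an error that vanishes as $p$ grows, and they achieve the capacity region of the sum--difference channel over $\ZZ_{2^r}$. We have not decided whether $C=F(\frac12)$ for every symmetric channel. This would follow if Theorem \ref{thm:epi} held with $\frac12$ in place of $\gamma_q$. The exact value of $C$ in Example \ref{ex:HSP} also remains open.

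\appendices
\section{Proof of Theorem \ref{thm:epi}}\label{app:epi}
The proof has two parts. The first bounds $H(Z+qZ')$ for a symmetric $Z$ whose repeated sums grow slowly in entropy. The second builds such a $Z$ from a nearly extremal pair. Comparing an extremal pair with its sums and conditioned versions follows \cite{GGMT1}, and is related to the doubling argument of \cite{GN}. Expanding the multiplier in digits goes back to \cite{Bukh}. Passing from a dilate to the entropy in the quotient follows the case $q=2$ in \cite{GMT}.

Throughout, $L=\log q$, primes denote independent copies, and $Z_M$ is a sum of $M$ independent copies of $Z$.

\begin{lem}\label{lem:had}
If $T$ is symmetric and $N$ is a power of $2$, then
$$H(T+NT')-H(T)\le2\big(H(T_{N+1})-H(T)\big).$$
\end{lem}
\begin{proof}
Let $\mathbf D$ be the Sylvester--Hadamard matrix of order $N$. It has entries $\pm1$, and $\mathbf D^2=N\mathbf I$. Let $P,Q,R$ be independent columns, each consisting of $N$ independent copies of $T$. Then
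$$P+NR=(P-\mathbf DQ)+\mathbf D(Q+\mathbf DR).$$
By data processing and the chain rule,
\begin{align*}
I(R;P+NR)&\le I(R;Q+\mathbf DR)+I(R;P-\mathbf DQ\mid Q+\mathbf DR)\\
&\le H(Q+\mathbf DR)-H(Q)+H(P-\mathbf DQ)-H(P).
\end{align*}
The left side equals $N(H(T+NT')-H(T))$. By symmetry, every coordinate of $Q+\mathbf DR$ and of $P-\mathbf DQ$ has the law of $T_{N+1}$. Subadditivity finishes the proof.
\end{proof}

\begin{lem}\label{lem:dilate}
Let $Z$ be symmetric and let $u\ge1$ be an integer. Suppose that $H(Z_{2^{i+1}})-H(Z_{2^i})\le\Delta$ for $0\le i\le3u+1$. Then
$$H(Z+qZ')-H(Z)\le\Big(2L+\frac{3L}u+2u+2\Big)\Delta .$$
\end{lem}
\begin{proof}
Let $N=2^u$ and $k=\lfloor L/u\rfloor$. Write $q=\sum_{j=0}^ka_jN^j$ with $0\le a_j<N$. Put $T=Z_{2N^2}$. By hypothesis,
\begin{align}\label{eq:T}
H(T)-H(Z)\le(2u+1)\Delta,\qquad H(T_{N+1})-H(T)\le H(T_{2N})-H(T)\le(u+1)\Delta .
\end{align}
Take independent copies $T^{(0)},\dots,T^{(k)}$ of $T$, and let $E_j=\sum_{i=0}^jN^iT^{(i)}$, with $E_{-1}=0$. For $j\ge1$ we have $E_j=E_{j-2}+N^{j-1}(T^{(j-1)}+NT^{(j)})$. By data processing, Lemma \ref{lem:had} and \eqref{eq:T},
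\begin{align}\label{eq:E}
H(E_j)-H(E_{j-1})=I(T^{(j)};E_j)\le I(T^{(j)};T^{(j-1)}+NT^{(j)})\le2(u+1)\Delta .
\end{align}

Next we add $qZ'$ to $E_k$. The increments $H(Z_{M+1})-H(Z_M)=I(Z';Z'+Z_M)$ are nonincreasing in $M$. Hence
$$I(Z';Z'+Z_{2N})\le\frac{H(Z_{2N})-H(Z_N)}N\le\frac\Delta N .$$
Write each $T^{(j)}$ as a sum of $N$ independent copies of $Z_{2N}$, and add the same variable $Z'$ to $a_j$ of them. The resulting $(k+1)N$ variables are conditionally independent given $Z'$. Each has mutual information at most $\Delta/N$ with $Z'$, and together they determine $E_k+qZ'$. Therefore
\begin{align}\label{eq:last}
H(E_k+qZ')-H(E_k)=I(Z';E_k+qZ')\le(k+1)\Delta .
\end{align}

Finally, $H(Z+qZ')\le H(E_k+qZ')$, because $E_k$ is a copy of $Z$ plus an independent variable. Adding \eqref{eq:T}, \eqref{eq:E} and \eqref{eq:last} gives
$$H(Z+qZ')-H(Z)\le\big(2u+2+k(2u+3)\big)\Delta .$$
The lemma follows since $k\le L/u$.
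\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:epi}]
Fix the group. If no independent pair has $\chi_q>0$, there is nothing to prove. Otherwise, let $\kappa\ge0$ be the infimum of $d(U,V)/\chi_q(U,V)$ over such pairs. Since $d\ge0$,
\begin{align}\label{eq:kappa}
d(U,V)\ge\kappa\,\chi_q(U,V)\qquad\text{for all independent pairs.}
\end{align}
We must show that $\kappa\ge1/(2L+8\sqrt L+18)$. Fix a pair with $\chi=\chi_q(U,V)>0$, and write
$$d=d(U,V),\qquad h=\tfrac12H(U)+\tfrac12H(V),\qquad \psi=d-\kappa\chi\ge0 .$$

\textit{Step 1: Adding one copy of the pair.}
Let $A,B,U,V$ be independent. By the chain rule,
\begin{align*}
H(A+B)+H(U+V)&=H(A+B+U+V)+H(U+V\mid A+B+U+V)\\
&\ge H(A+B+U+V)+H(U+V\mid A+U,\,B+V).
\end{align*}
Also $H(A)+H(U)=H(A+U)+H(U\mid A+U)$, and likewise for $B$ and $V$. Given the values of $A+U$ and $B+V$, the variables $U$ and $V$ remain independent. Denote these conditioned variables by $\tilde U,\tilde V$. We obtain
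\begin{align}\label{eq:fibre}
d(A,B)+d\ge d(A+U,B+V)+\EE\,d(\tilde U,\tilde V),
\end{align}
where the expectation is over the conditioning. This is a case of the fibring inequality \cite[Proposition 1.4]{GMT}.

By data processing,
\begin{align*}
\EE\,\chi_q(\tilde U)&=\chi_q(U)-I(\pi U;A+U)-I(qU;A+U)+I(U;A+U)\\
&\ge\chi_q(U)-I(U;A+U)=\chi_q(U)-H(A+U)+H(A).
\end{align*}
The same holds for $\tilde V$, with $B$ in place of $A$. Define $\Phi(A,B)=d(A,B)-\frac\kappa2\big(H(A)+H(B)\big)$. Applying \eqref{eq:kappa} to $(\tilde U,\tilde V)$ in \eqref{eq:fibre} gives
\begin{align}\label{eq:Phi}
\Phi(A+U,B+V)\le\Phi(A,B)+\psi .
\end{align}

\textit{Step 2: Growth of repeated sums.}
The pairs $(U,V)$, $(V,U)$, $(-U,-V)$ and $(-V,-U)$ have the same $d$ and $\chi$. So \eqref{eq:Phi} holds for each of them. Start from $(U,V)$, and keep adding independent copies of the four pairs until each has been used $M$ times. The result is a pair of independent copies of $Z_M$, where
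$$Z=U+V-U'-V'$$
is symmetric. Hence
\begin{align}\label{eq:growth}
H(Z_{2M})-H(Z_M)\le d+\kappa\big(H(Z_M)-h\big)+4M\psi .
\end{align}

Put $g_i=H(Z_{2^i})-h$. To bound $g_0$, let $S=U+V$. Taking $(A,B)=(V',U')$ in \eqref{eq:fibre} gives $H(S+S')\le H(S)+2d$. Then \eqref{eq:triangle} gives $H(S-S')\le H(S)+4d$. Since $H(S)=h+d$, we get $g_0\le5d$.

Let $u=\lceil\sqrt L\rceil$ and $\bar d=d+2^{3u+3}\psi$. For $0\le i\le3u+1$, inequality \eqref{eq:growth} gives $g_{i+1}-g_i\le\bar d+\kappa g_i$. It follows that $\bar d+\kappa g_{i+1}\le(1+\kappa)(\bar d+\kappa g_i)$. Also $\bar d+\kappa g_0\le(1+\kappa)^5\bar d$. Therefore
$$g_{i+1}-g_i\le\Delta\triangleq(1+\kappa)^{3u+6}\,\bar d,\qquad 0\le i\le3u+1 .$$

\textit{Step 3: Comparison with the dilate.}
The variable $Z+qZ'$ determines $\pi Z$. Hence
$$H(Z+qZ')\ge H(\pi Z)+H(Z+qZ'\mid Z)=H(\pi Z)+H(qZ)\ge\chi+h .$$
The last inequality holds because each of $U$ and $V$ is an independent summand of $Z$. Lemma \ref{lem:dilate} and $g_0\le5\Delta$ now give
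$$\chi\le\Big(2L+\frac{3L}u+2u+7\Big)\Delta\le(2L+5\sqrt L+9)(1+\kappa)^{3u+6}\,\bar d .$$
Choose a sequence of pairs with $d/\chi\to\kappa$. Then $\psi/\chi\to0$, so $\bar d/\chi\to\kappa$. We conclude, using Bernoulli's inequality, that
$$(2L+5\sqrt L+9)\,\kappa\ge(1+\kappa)^{-(3u+6)}\ge1-(3u+6)\kappa\ge1-(3\sqrt L+9)\kappa .$$
Thus $\kappa\ge1/(2L+8\sqrt L+18)$.
\end{proof}

\section{Proof of Lemma \ref{lem:shape}}\label{app:shape}
\begin{proof}
If $b=r$, take $W_1,W_2$ uniform on the subgroup $p^a\ZZ_{p^r}$. Now suppose that $b<r$, and put $u=b-a$. As in lattice shaping, we restrict a nearly Gaussian vector to a coset of a lattice.

Let $B,B'$ be independent binomial variables with parameters $(v,\frac12)$. As $v\to\infty$, the law of $[B]_u$ tends to the uniform law, and $H(B)=\frac12\log(\pi ev/2)+o(1)$. Both $B+B'$ and $B-B'+v$ are binomial with parameters $(2v,\frac12)$. Hence $H(B\pm B')-H(B)\to\frac12$.

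Fix $v$ and a prime $P>v$. Let $\mathbf B,\mathbf B'$ each consist of $k$ independent copies of $B$. Linear codes achieve the Slepian--Wolf rate for a source over a finite field with side information at the decoder \cite{Csiszar}. So there are homomorphisms $\phi:\ZZ^k\to\FF_P^{k'}$ such that $\Sigma=\phi(\mathbf B)$ satisfies
$$k'\log P=kH(B\mid[B]_u)+o(k),\qquad H(\mathbf B\mid\Sigma,[\mathbf B]_u)=o(k).$$
Both $H(\Sigma)$ and $H(\Sigma\mid[\mathbf B]_u)$ therefore equal $kH(B\mid[B]_u)+o(k)$. In particular, $I(\Sigma;[\mathbf B]_u)=o(k)$. For every $t\geq 0$, this gives
\begin{align}\label{eq:sh1}
H([\mathbf B]_t\mid\Sigma)\ge kH([B]_{\min\{t,u\}})-o(k).
\end{align}
Let $\Sigma'=\phi(\mathbf B')$. The variable $\Sigma\pm\Sigma'$ is a function of $\mathbf B\pm\mathbf B'$, and its entropy is at least $H(\Sigma)$. Hence
\begin{align}\label{eq:sh2}
H(\mathbf B\pm\mathbf B'\mid\Sigma,\Sigma')\le kH(B\pm B')-H(\Sigma)\le k\big(H(B\pm B')-H(B)+u\log p\big)+o(k).
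\end{align}

Given $(\Sigma,\Sigma')$, the vectors $W_1=p^a\mathbf B$ and $W_2=p^a\mathbf B'$, reduced modulo $p^r$, are independent. Average their profile over $(\Sigma,\Sigma')$ and divide by $k$. This gives a vector in $\mathcal K$ with entries at most $r\log p$. For $t\ge a$, the vector $[W_1]_t$ is a one-to-one function of $[\mathbf B]_{t-a}$, and similarly for $W_2$. Take a limit point as $k\to\infty$, and then as $v\to\infty$. By \eqref{eq:sh1} and \eqref{eq:sh2}, it has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:two}(b)}\label{app:Z4}
\begin{proof}
\textbf{Converse:}
Let $a_i=H([\bar X_i]_1)$ and $b_i=H(\bar X_i)$. Section IV showed that $R_1+R_2\le b_i+\delta$. In $\ZZ_4^n$ we have $H(2\mathbf V)=H(\pi\mathbf V)=H([\mathbf V]_1)$. Apply \eqref{eq:pm} conditionally on the messages, and use \eqref{eq:need}. For $\{i,j\}=\{1,2\}$ and $k\in\{1,2\}$, this gives
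$$H(\mathbf V_1+\mathbf V_2\mid M_1M_2)+H(\mathbf V_1-\mathbf V_2\mid M_1M_2)\ge n\big((1-a_i)+(2-b_j)+(1-a_k)\big).$$
Adding \eqref{eq:fano} for the two receivers, we get $2(R_1+R_2)\le a_i+b_j+a_k+2\delta$. Letting $\epsilon\to0$ along a convergent subsequence gives the upper bound in \eqref{eq:Z4}.

\textbf{Achievability:}
Fix the input laws. Put $\alpha_i=1-a_i$ and $\beta_i=2-b_i$, so that $\beta_i\ge\alpha_i\ge0$. By symmetry we may assume that $\alpha_1\ge\alpha_2$. Define
$$e=\max\{\beta_1,\beta_2\}-\alpha_1,\qquad \mu=\max\{\alpha_2,\ \beta_2-e\},\qquad \nu=\min\{\mu,e\}.$$
Then $e\ge0$ and $0\le\mu\le\alpha_1$. Combine the following four pairs, in which each $W_i$ is uniform on the set shown.
\[
\begin{array}{cc|c|c|c}
W_1&W_2&(h_{1,1},h_{1,2},h_{2,1},h_{2,2})&s_\pm&\text{weight}\\\hline
\ZZ_4&\ZZ_4&(1,2,1,2)&2&\nu\\
\{0,1\}&\{0,1\}&(1,1,1,1)&3/2&\mu-\nu\\
\{0,2\}&\{0,2\}&(0,1,0,1)&1&e-\nu\\
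\{0,1\}&\{0\}&(1,1,0,0)&1&\alpha_1-\mu
\end{array}
\]
The weighted sum has $h$-entries $(\alpha_1,\alpha_1+e,\mu,\mu+e)$. These dominate $(\alpha_1,\beta_1,\alpha_2,\beta_2)$, so \eqref{eq:cover} holds. Moreover,
$$s_\pm=\alpha_1+\max\Big\{e,\frac{\mu+e}2\Big\}=\max\Big\{\beta_1,\ \beta_2,\ \alpha_1+\frac{\beta_2}2,\ \frac{\alpha_1+\alpha_2+\beta_1}2\Big\}.$$
Since $a_1\le a_2$, the quantity $2-s_\pm$ is the minimum in \eqref{eq:Z4}. Lemma \ref{lem:coding} completes the proof.
\end{proof}

\end{document}
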